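\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbf N}
\newcommand{\E}{\mathbf E\,}
\renewcommand{\P}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\relint}{relint}

\begin{document}

\title[L\'evy and Prokhorov distances on polyhedra]
{How many half-spaces are needed to compare the L\'evy and Prokhorov distances on convex polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The polyhedral version of Kolmogorov's second uniform limit theorem, due to G\"otze, Zaitsev and Zaporozhets, rests on a geometric fact. One can add redundant half-spaces to an intersection of $m$ half-spaces so that shifting all of them by $\lambda$ enlarges the set by at most $(1+\eps)\lambda$. We show that $O(m^{3/2}\log(10m)\gamma^{m-1})$ half-spaces suffice for every $\eps>0$, where $\gamma>1$ solves $\gamma-1/\gamma=(1+\eps)/\sqrt{2\eps+\eps^2}$. For $\eps\le1/100$ we construct cones which need $c\gamma^{m-1}$ of them. The optimal number is also the exact threshold for comparing the polyhedral L\'evy and Prokhorov distances. Finally, the latter distance violates the triangle inequality when $m$ and the dimension are at least two, which answers a question of G\"otze and Zaitsev.
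\end{abstract}

\maketitle

\section{Introduction}

Suppose that each of the independent random vectors
\[
\xi_1,\dots,\xi_n\in\R^d
\]
falls into some ball of radius $\tau$ with probability at least $1-p$. For $d=1$, Kolmogorov~\cite{K} proved that their sum is nearly infinitely divisible in the L\'evy metric when $p$ and $\tau$ are small. The correct order of the error, $p+\tau(|\log\tau|+1)$, was found by Zaitsev and Arak~\cite{ZA}. Zaitsev~\cite{Z} extended the bound to $\R^d$ with a constant depending on $d$. G\"otze, Zaitsev and Zaporozhets~\cite{GZZ} obtained a dimension-free version, whose statement needs some notation.

Let $\mathcal P_m$ be the class of non-empty polyhedra
\begin{equation}\label{P}
P=\{x\in\R^d:\langle x,t_i\rangle\le b_i,\ i=1,\dots,m\},\qquad |t_i|=1 .
\end{equation}
Such a polyhedron can be enlarged in two ways:
\[
P_\lambda:=\{x:\langle x,t_i\rangle\le b_i+\lambda\text{ for all }i\},\qquad
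P^\lambda:=\{x:\dist(x,P)\le\lambda\}.
\]
The first enlargement depends on the representation~\eqref{P}. They lead to the quantities of L\'evy and Prokhorov type
\begin{align*}
L_{\lambda,m}(\xi,\xi')&:=\sup_{P\in\mathcal P_m}\max\{\P[\xi\in P]-\P[\xi'\in P_\lambda],\ \P[\xi'\in P]-\P[\xi\in P_\lambda]\},\\
\pi_{\lambda,m}(\xi,\xi')&:=\sup_{P\in\mathcal P_m}\max\{\P[\xi\in P]-\P[\xi'\in P^\lambda],\ \P[\xi'\in P]-\P[\xi\in P^\lambda]\},
\end{align*}
and to $\pi_m(\xi,\xi'):=\inf\{\lambda>0:\pi_{\lambda,m}(\xi,\xi')\le\lambda\}$. According to~\cite{GZZ} (see also~\cite[Theorems~2 and~3]{GZ}), there is an infinitely divisible $\eta$ such that
\begin{equation}\label{limit}
\pi_{\lambda,m}(\xi_1+\dots+\xi_n,\eta)\le c_m\big(p+e^{-\lambda/(c_m\tau)}\big),
\end{equation}
where $c_m$ depends on $m$ only. The bound is first proved for $L_{\lambda,m}$. It is then transferred to $\pi_{\lambda,m}$ by the inequality
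\begin{equation}\label{comp}
\pi_{(1+\eps)\lambda,m}(\,\cdot\,,\,\cdot\,)\le L_{\lambda,M}(\,\cdot\,,\,\cdot\,),
\end{equation}
which holds when $M$ is large enough in terms of $m$ and $\eps$. We study how far this step can be improved.

\section{Redundant half-spaces}

Inequality~\eqref{comp} comes from~\cite[Proposition~3.1]{GZZ}, which says that the following number is finite.

\begin{definition}
For $m\in\N$ and $\eps>0$, let $N(m,\eps)$ be the least $M$ with the following property. In any dimension, any system~\eqref{P} can be extended to a system of at most $M$ inequalities with unit normals which defines the same $P$ and satisfies
\[
P_\lambda\subset P^{(1+\eps)\lambda}\quad\text{for all }\lambda>0 .
\]
\end{definition}

In other words, the largest residual of the extended system gives $\dist(x,P)$ up to the factor $1+\eps$. The best such factor for a given system is its Hoffman constant, see~\cite{H,PVZ}. Here the factor is prescribed, and we count inequalities.

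Define $\theta\in(0,\pi/2)$ and $s>1$ by
\[
\cos\theta=\frac1{1+\eps},\qquad s:=\frac1{\sin\theta}=\frac{1+\eps}{\sqrt{2\eps+\eps^2}} .
\]
For fixed $\theta$, the least number of caps of angular radius $\theta$ covering the unit sphere of $\R^j$ is $s^{j+o(j)}$, see Rogers~\cite{R}. The proof in~\cite{GZZ} covers the normal cone of each face separately, and there are at most $\binom mj$ normal cones of dimension $j$. On the other hand, the polyhedron $\{0\}\subset\R^{m-1}$ belongs to $\mathcal P_m$ and requires a covering of the whole sphere. For fixed $\eps$ these two arguments give
\begin{equation}\label{old}
s^{m+o(m)}\le N(m,\eps)\le(s+1)^{m+o(m)}.
\end{equation}
We have not found sharper published bounds.

\section{Main results}

Neither side of~\eqref{old} is correct for small $\eps$. The right base is
\[
\gamma=\gamma(\eps):=\frac{s+\sqrt{s^2+4}}2,\qquad\text{so that}\quad\gamma^2=s\gamma+1 .
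\]

\begin{theorem}\label{upper}
For all $m\in\N$ and $\eps>0$,
\[
N(m,\eps)\le110\,m^{3/2}\log(10m)\,\gamma^{m-1}.
\]
\end{theorem}

Our main result is a construction matching this bound.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that for all $m\in\N$ and $0<\eps\le1/100$,
\[
N(m,\eps)\ge c\,\gamma^{m-1}.
\]
\end{theorem}

\begin{corollary}
If $0<\eps\le1/100$, then $\lim_{m\to\infty}N(m,\eps)^{1/m}=\gamma(\eps)$.
\end{corollary}

The polynomial gap between the two theorems is uniform in $\eps$. For $\eps>1/100$ we do not determine the exact base. However, as $\eps\to\infty$, the base $\gamma(\eps)$ tends to $\varphi:=(1+\sqrt5)/2$, and cyclic polytopes show that no smaller base is possible (Remark~\ref{golden}). For $\eps=1$, the value used in~\cite{GZZ}, we have $\gamma=\sqrt3$. In this case a simplex needs exponentially fewer half-spaces than it has faces.

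\begin{remark}
The neighborhoods in~\cite{GZZ} are open. With that convention the optimal number lies between $N(m,\eps)$ and $N(m,\eps')$ for any $\eps'<\eps$. Since $\gamma$ is continuous, both theorems remain true.
\end{remark}

One might hope to prove~\eqref{comp} with a smaller $M$ by some other argument. This is impossible.

\begin{theorem}\label{equiv}
Let $m,M\in\N$ and $\eps,\lambda>0$. Inequality~\eqref{comp} holds for all pairs of random vectors in all dimensions if and only if $M\ge N(m,\eps)$.
\end{theorem}

This statement concerns arbitrary distributions. It does not imply that the constant in~\eqref{limit} grows exponentially.

G\"otze and Zaitsev~\cite[Remark~5]{GZ} asked whether $\pi_m$ satisfies the triangle inequality for $m>1$. It does not, and in dimension $m-1$ it fails by an exponential factor.

\begin{theorem}\label{triangle}
\textup{(a)} For all $m\ge2$ and $d\ge2$ there are random vectors $\xi,\zeta,\xi'\in\R^d$ such that
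$\pi_m(\xi,\xi')>\pi_m(\xi,\zeta)+\pi_m(\zeta,\xi')$.

\textup{(b)} For all $m\ge3$ there are random vectors $\xi,\zeta,\xi'\in\R^{m-1}$ such that
\[
\pi_m(\xi,\xi')=1\quad\text{and}\quad\pi_m(\xi,\zeta)+\pi_m(\zeta,\xi')\le m^3\varphi^{1-m}.
\]
\end{theorem}

Let us describe the proofs of Theorems~\ref{upper} and~\ref{lower}. Write $[m]:=\{1,\dots,m\}$. Let $D\subset\R^m$ be a \emph{simplicial cone}, that is, the positive hull of linearly independent unit vectors $t_1,\dots,t_m$. For $S\subset[m]$, let $D_S$ be its face generated by the $t_i$ with $i\in S$. We will reduce the problem to covering every face by caps
\[
B(u,\theta):=\{v:|v|=1,\ \langle u,v\rangle\ge\cos\theta\}
\]
with centers in that face.

For $S\ne\varnothing$, take the uniform probability measure on the unit sphere of the linear hull $\lin D_S$, and let $\sigma_S$ be its restriction to $D_S$. For the upper bound we draw the centers at random from a weighted sum of these measures. A cap may have a very small intersection with a face. The first proposition shows that the lower-dimensional faces always compensate for this.

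\begin{proposition}\label{caps}
For any simplicial cone $D\subset\R^m$, any $S\subset[m]$, any unit vector $u\in D_S$ and any $\theta\in(0,\pi/2)$,
\[
\sum_{\varnothing\ne I\subset S}\frac{\sigma_I(B(u,\theta))}{(\sin\theta)^{|I|-1}}\ge\frac1{10\sqrt m}.
\]
\end{proposition}

For the lower bound we construct a cone with exponentially many faces that are almost half-spaces. The difficulty is that one center may serve many of these faces. To control this, identify $\R^m$ with the space of functions on $[m]$. Call a set $\{i,i+1\}\subset[m]$ a \emph{domino}, and let $\mathcal T_h$ be the family of unions of $h$ disjoint dominoes. Then $|\mathcal T_h|=\binom{m-h}h$.

\begin{proposition}\label{flag}
Let $m\in\N$, let $h$ be an integer with $0\le50h\le m-h$, and let $R\ge0$ be the least integer with $2^{R+1}>m/8$. There exist subspaces
$V_0\subset V_1\subset\dots\subset V_{R+1}=\R^m$ and a family $\mathcal T\subset\mathcal T_h$ with $|\mathcal T|\ge|\mathcal T_h|/2$ such that:

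\textup{(a)} $V_0$ is the space of polynomials of degree at most $2h$, and $\dim V_r=2h+2^r$ for $0\le r\le R$;

\textup{(b)} for $0\le r\le R+1$, any non-zero non-negative function from $V_r$ vanishes identically on at most $\exp(7\cdot2^r)$ sets of $\mathcal T$.
\end{proposition}

It is essential that the bound in (b) does not involve $m$. Both propositions are proved in Section~\ref{props}.

\section{Remark on the nets in simplicial cones}

A finite set $X\subset D$ of unit vectors is called a \emph{$\theta$-net} of $D$ if, for every $S$ and every unit vector $u\in D_S$, the set $X\cap D_S$ meets $B(u,\theta)$.

\begin{lemma}\label{necessary}
Let $D\subset\R^m$ be the simplicial cone generated by $t_1,\dots,t_m$, and let $P=\{x:\langle x,t_i\rangle\le0,\ i\in[m]\}$. Let the inequalities $\langle x,v_l\rangle\le b_l$, $l\in[M]$, with $|v_l|=1$, be valid on $P$. Suppose that for some $\lambda>0$,
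\[
\max_l\,(\langle x,v_l\rangle-b_l)\ge\lambda\quad\text{for all }x\notin P^{(1+\eps)\lambda}.
\]
Then $\{v_1,\dots,v_M\}$ is a $\theta$-net of $D$.
\end{lemma}

\begin{proof}
Validity on the cone $P$ means that $v_l\in D$ and $b_l\ge0$. Fix a unit vector $u\in D_S$. Define $z$ by $\langle z,t_i\rangle=0$ for $i\in S$ and $\langle z,t_i\rangle=-1$ for $i\notin S$. Then $\langle z,v_l\rangle\le0$, with equality only if $v_l\in D_S$.

For $\kappa>0$ and $\mu>(1+\eps)\lambda$, the point $x=\kappa z+\mu u$ satisfies $\dist(x,P)\ge\langle x,u\rangle=\mu$. Hence
$\kappa\langle z,v_l\rangle+\mu\langle u,v_l\rangle\ge\lambda$ for some $l$. Letting $\kappa\to\infty$ and $\mu\downarrow(1+\eps)\lambda$, we find $v_l\in D_S\cap B(u,\theta)$.
\end{proof}

\begin{lemma}\label{reduction}
We have $N(m,\eps)\le M$ if and only if every simplicial cone in $\R^m$ has a $\theta$-net with at most $M$ elements.
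\end{lemma}

\begin{proof}
Necessity follows from Lemma~\ref{necessary}. For sufficiency we combine a perturbation with the projection argument of~\cite{GZZ}.

Let $P$ be given by~\eqref{P}, and let $e_1,\dots,e_m$ be the standard basis of $\R^m$. For $\delta>0$, the vectors $(t_i,\delta e_i)\in\R^{d+m}$ generate an $m$-dimensional simplicial cone. Let $v_1^\delta,\dots,v_M^\delta$ be a $\theta$-net of it, with repetitions allowed. The net contains the $m$ normalized generators, which we list first.

Pass to a sequence $\delta\to0$ along which, for each $l$, the smallest face containing $v_l^\delta$ has a fixed index set $S_l$, and the $\R^d$-component of $v_l^\delta$ converges to some $w_l$. Then $|w_l|\le1$, the vector $w_l$ lies in the positive hull of $\{t_i:i\in S_l\}$, and $w_l=t_l$ for $l\le m$. For each $l>m$ with $w_l\ne0$, add to~\eqref{P} the inequality with
\[
t_l:=w_l/|w_l|,\qquad b_l:=\sup_{y\in P}\langle y,t_l\rangle<\infty .
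\]

Let $x\notin P$, let $y$ be the nearest point of $P$, and put $S=\{i\in[m]:\langle y,t_i\rangle=b_i\}$. Then
$u:=(x-y)/|x-y|=\sum_{i\in S}\beta_it_i$ with $\beta_i\ge0$. Apply the net property to the direction of $\sum_{i\in S}\beta_i(t_i,\delta e_i)$ and let $\delta\to0$. We obtain an index $l$ with $S_l\subset S$ and $\langle u,w_l\rangle\ge\cos\theta$. The inclusion $S_l\subset S$ implies $b_l=\langle y,t_l\rangle$. Therefore
\[
\langle x,t_l\rangle-b_l=\langle x-y,t_l\rangle\ge\frac{\dist(x,P)}{1+\eps},
\]
which gives $P_\lambda\subset P^{(1+\eps)\lambda}$ for all $\lambda>0$.
\end{proof}

\section{Proof of Theorems~\ref{upper} and~\ref{lower}}

Since $N(1,\eps)=1$, we assume that $m\ge2$. Put
\[
a_h:=\binom{m-h}hs^{m-2h},\qquad U_m:=\sum_{0\le h\le m/2}a_h .
\]
Pascal's rule gives $U_m=sU_{m-1}+U_{m-2}$, with $U_0=1$ and $U_1=s$. By induction,
\begin{equation}\label{U}
s\gamma^{m-1}\le U_m\le\gamma^m .
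\end{equation}
The same computation with $s=1$ yields
\begin{equation}\label{fib}
\max_h\binom{m-h}h\ge\frac{\varphi^{m-1}}m .
\end{equation}

McMullen's upper bound theorem~\cite{M} says that a $k$-dimensional polytope with at most $m$ facets has at most
\begin{equation}\label{ubt}
\binom{m-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{m-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}\le2\binom{m-\lfloor k/2\rfloor}{\lfloor k/2\rfloor}
\end{equation}
vertices. The left-hand side is the number of facets of the cyclic $k$-polytope with $m$ vertices. The next lemma uses the classical relation between angle sums and random projections or sections, which goes back at least to Perles and Shephard~\cite{PS}.

\begin{lemma}\label{angles}
For any simplicial cone $D\subset\R^m$,
\[
\sum_{S\ne\varnothing}s^{|S|-1}\sigma_S(D_S)\le4\gamma^{m-1}.
\]
\end{lemma}

\begin{proof}
Fix $0\le k<m$, and let $H$ be a uniformly distributed $(k+1)$-dimensional subspace. If $|S|=m-k$, then $H\cap\lin D_S$ is a uniformly distributed line in $\lin D_S$. So it meets $\relint D_S$ with probability $2\sigma_S(D_S)$.

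Almost surely, each $S$ for which this happens gives a different vertex of the polytope $H\cap\operatorname{conv}\{t_1,\dots,t_m\}$. If there is such an $S$, then $H$ meets the interior of $D$, because $H+\lin D_S=\R^m$. The polytope then has dimension $k$ and at most $m$ facets. Taking expectations in~\eqref{ubt}, we get
\[
\sum_{|S|=m-k}\sigma_S(D_S)\le\binom{m-\lfloor k/2\rfloor}{\lfloor k/2\rfloor}.
\]
Thus the sum in the lemma is at most $2U_m/s$. It remains to use~\eqref{U} and $\gamma\le2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We follow Rogers' scheme~\cite{R}: choose caps at random, then fill the gaps. Fix a simplicial cone $D$. Put $\theta'=(1-1/m)\theta$ and
\[
\nu:=\sum_{S\ne\varnothing}(\sin\theta')^{1-|S|}\sigma_S .
\]
By concavity, $\sin\theta'\ge(1-1/m)\sin\theta$. Hence Lemma~\ref{angles} bounds the total mass of $\nu$ by $4e\gamma^{m-1}$.

In each face $D_S$ choose a maximal set $X_S$ of unit vectors with mutual angles greater than $\theta/m$. Their mutual distances are at least $\delta=2\theta/(\pi m)$. The balls of radius $\delta/2$ around them in $\lin D_S$ are disjoint and lie in a spherical shell of thickness $\delta$. Comparing volumes gives
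\[
|X_S|\le2m(1+2/\delta)^{m-1}\le2m(5ms)^{m-1}.
\]
Consequently, $\sum_S|X_S|\le(10m)^ms^{m-1}$.

Take a Poisson process with intensity $\Lambda\nu$, where $\Lambda=10m^{3/2}\log(10m)$. For every $S$ and every $u\in X_S$, add the point $u$ if the process has no point in $D_S\cap B(u,\theta')$. By Proposition~\ref{caps}, this happens with probability at most $(10m)^{-m}$. The resulting set is a $\theta$-net, since $\theta'+\theta/m=\theta$. Its expected size is at most
\[
4e\Lambda\gamma^{m-1}+s^{m-1}\le110\,m^{3/2}\log(10m)\gamma^{m-1}.
\]
Lemma~\ref{reduction} completes the proof.
\end{proof}

We turn to the construction. For $T\in\mathcal T_h$ put
\[
q_T(z):=\prod_{i\in T}(z-i).
\]
This polynomial vanishes on $T$ and is at least $1$ on $[m]\setminus T$. This is the observation behind Gale's description of the facets of cyclic polytopes~\cite{G}.

\begin{lemma}\label{degenerate}
Let $\eps>0$ and $0\le2h<m$. Let $V_0\subset\dots\subset V_{R+1}=\R^m$ be subspaces, where $V_0$ consists of the polynomials of degree at most $2h$. Then there exist unit vectors $\alpha_l\in\R^m_+$ and $v_l\in\R^m$, $l=1,\dots,N(m,\eps)$, such that:

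\textup{(a)} if $\alpha_l\notin V_r$, then $v_l\perp V_r$;

\textup{(b)} for every $T\in\mathcal T_h$ and every unit vector $u\in\R_+q_T+V_0^\perp$, there is $l$ with $\alpha_l|_T=0$ and $\langle u,v_l\rangle\ge\cos\theta$.
\end{lemma}

\begin{proof}
For $0<\delta<1$, let $A_\delta$ be the operator which is the identity on $V_0$ and multiplies $V_r\cap V_{r-1}^\perp$ by $\delta^{-r}$ for $r\ge1$. By Lemma~\ref{reduction}, the simplicial cone $A_\delta\R^m_+$ has a $\theta$-net
\[
v_l^\delta=A_\delta\alpha_l^\delta/|A_\delta\alpha_l^\delta|,\qquad l=1,\dots,N(m,\eps),
\]
where $\alpha_l^\delta\in\R^m_+$ are unit vectors. Along some sequence $\delta\to0$ we have $\alpha_l^\delta\to\alpha_l$ and $v_l^\delta\to v_l$ for all $l$.

The projection of $A_\delta\alpha_l^\delta$ onto $V_r$ has length at most $\delta^{-r}$, whereas
$|A_\delta\alpha_l^\delta|\ge\delta^{-r-1}\dist(\alpha_l^\delta,V_r)$. This proves (a).

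To prove (b), write $u=aq_T+u_1$ with $a\ge0$ and $u_1\perp V_0$. The function $\beta=A_\delta^{-1}u_1$ has norm at most $\delta$. Let $f\in V_0$ be its Lagrange interpolation polynomial on $T$, with $f=0$ if $h=0$. Then $|f|=O(\delta)$. For a large $\kappa$ independent of $\delta$, the function
\[
\alpha:=(a+\kappa\delta)q_T+\beta-f
\]
is non-negative and vanishes on $T$. Moreover, $A_\delta\alpha=u+\kappa\delta q_T-f\to u$. The net property gives an index $l$ with $\alpha_l^\delta|_T=0$ and $\langle A_\delta\alpha,v_l^\delta\rangle\ge|A_\delta\alpha|\cos\theta$. Some $l$ occurs for infinitely many $\delta$, and we pass to the limit.
\end{proof}

\begin{remark}\label{golden}
Take $u=q_T/|q_T|$ in (b). By (a), the corresponding $\alpha_l$ lies in $V_0$, so it is proportional to $q_T$. Thus $N(m,\eps)\ge|\mathcal T_h|$. By~\eqref{fib}, $N(m,\eps)\ge\varphi^{m-1}/m$ for every $\eps>0$.
\end{remark}

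We also need two estimates for a vector $u$ uniformly distributed on the unit sphere of $\R^j$, $j\ge2$. Its angle $\psi$ with a fixed direction has density at most $\sqrt{(j-1)/(2\pi)}\,\sin^{j-2}\psi$. So for $\eps\le1/100$,
\begin{equation}\label{cap}
\P[\psi\le\theta]\le\frac{\sin^{j-1}\theta}{\sqrt{2\pi(j-1)}\cos\theta}\le\frac{s^{1-j}}{\sqrt j}.
\end{equation}
Next, let $\Pi$ be an orthogonal projection of rank $k$, where $0<k<j$. By~\cite[Lemma~2.2]{DG}, the quantity
\begin{equation}\label{dg}
\exp\big(\tfrac k2(1-\beta+\log\beta)\big)
\end{equation}
bounds $\P[|\Pi u|^2\le\beta k/j]$ for $0<\beta<1$, and bounds $\P[|\Pi u|^2\ge\beta k/j]$ for $\beta>1$.

\begin{proof}[Proof of Theorem~\ref{lower}]
The condition $\eps\le1/100$ gives $s^2>50$. Choose $h$ for which $a_h$ is maximal. The ratio
\[
\frac{i\,a_i}{a_{i-1}}=\frac{(m-2i+2)(m-2i+1)}{(m-i+1)s^2},\qquad1\le i\le m/2,
\]
decreases in $i$ and is at most $(m-i)/50$. Hence $50h\le m-h$. Monotonicity also gives $a_i/a_{i-1}\le(h+1)/i$ for $i>h$ and $a_{i-1}/a_i\le i/h$ for $1\le i\le h$. It follows that $a_{h\pm k}\le a_he^{-k(k-1)/(2m)}$. Summing over $k$ and using~\eqref{U}, we obtain
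\begin{equation}\label{maxterm}
a_h\ge c_1s\gamma^{m-1}/\sqrt m
\end{equation}
with an absolute constant $c_1>0$.

Take $V_r$ and $\mathcal T$ from Proposition~\ref{flag}, and then $\alpha_l,v_l$ from Lemma~\ref{degenerate}. Put $j=m-2h$, so that $j\ge\max(2,m/2)$. For $r\le R$, let $\Pi_r$ be the orthogonal projection onto $W_r:=V_r\cap V_0^\perp$. Its rank is $d_r=2^r-1$.

For $T\in\mathcal T$, let $u_T$ be uniformly distributed on the unit sphere of the $j$-dimensional space $E_T:=\R q_T\oplus V_0^\perp$. Consider the event
\[
\Omega_T:=\Big\{\langle u_T,q_T\rangle\ge0\ \text{ and }\ |\Pi_ru_T|^2\ge\frac{3d_r}{4j}\ \text{ for all }6\le r\le R\Big\}.
\]
The sign of $\langle u_T,q_T\rangle$ is independent of the projections. Therefore~\eqref{dg} with $\beta=3/4$ gives
\[
\P[\Omega_T]\ge\frac12\Big(1-\sum_{r\ge6}e^{-(2^r-1)/54}\Big)\ge\frac14 .
\]
Put $p_{T,l}:=\P[\Omega_T,\ \langle u_T,v_l\rangle\ge\cos\theta]$. By Lemma~\ref{degenerate}(b),
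\begin{equation}\label{count}
\frac18\binom{m-h}h\le\sum_{l=1}^{N(m,\eps)}\ \sum_{T\in\mathcal T:\ \alpha_l|_T=0}p_{T,l}.
\end{equation}

Fix $l$ and $T$, and let $r$ be the least index with $\alpha_l\in V_r$. If $v_l\perp E_T$, then $p_{T,l}=0$. Otherwise let $v$ be the normalized projection of $v_l$ onto $E_T$, and write
\[
u_T=v\cos\psi+w\sin\psi .
\]
Here $w$ is uniform on the unit sphere of $E_T\cap v^\perp$ and is independent of $\psi\in[0,\pi]$. The inequality $\langle u_T,v_l\rangle\ge\cos\theta$ implies $\psi\le\theta$. Thus~\eqref{cap} gives $p_{T,l}\le s^{1-j}/\sqrt j$.

For $r\ge7$ we can say more. In this case $R\ge6$, so $m\ge512$ and $j\ge256$. By Lemma~\ref{degenerate}(a), $v_l$ is orthogonal to the subspace $W_{r-1}$ of $E_T$, and hence so is $v$. On the event $\Omega_T\cap\{\psi\le\theta\}$ we therefore have
\[
|\Pi_{r-1}w|^2\ge\frac{3s^2d_{r-1}}{4j}\ge\frac{36\,d_{r-1}}{j-1}.
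\]
By~\eqref{dg} in dimension $j-1$, this bound on $w$ has probability at most $\exp(-15d_{r-1})\le\exp(-7\cdot2^r)$. By independence,
\[
p_{T,l}\le\exp(-7\cdot2^r)\,s^{1-j}/\sqrt j\qquad(r\ge7).
\]

By Proposition~\ref{flag}(b), the inner sum in~\eqref{count} has at most $\exp(7\cdot2^r)$ terms. So for every value of $r$, this sum is at most $c_2s^{1-j}/\sqrt j$, where $c_2=\exp(7\cdot2^6)$. Consequently,
\[
N(m,\eps)\ge\frac{\sqrt j}{8c_2}\binom{m-h}hs^{j-1}=\frac{\sqrt j\,a_h}{8c_2s}.
\]
The theorem now follows from~\eqref{maxterm} and $j\ge m/2$.
\end{proof}

\section{Proof of Theorems~\ref{equiv} and~\ref{triangle}}

\begin{proof}[Proof of Theorem~\ref{equiv}]
If $M\ge N(m,\eps)$, then every $P\in\mathcal P_m$ has a representation in $\mathcal P_M$ with $P_\lambda\subset P^{(1+\eps)\lambda}$. This gives~\eqref{comp}, as in~\cite{GZZ}.

Conversely, assume~\eqref{comp}. We may suppose that $m\ge2$. Let $D$ be any simplicial cone in $\R^m$, let $P$ be as in Lemma~\ref{necessary}, and put $G=\R^m\setminus P^{(1+\eps)\lambda}$. Choose $x_0$ such that both $\langle x_0,t_1\rangle$ and $-\langle x_0,t_2\rangle$ exceed $(1+\eps)\lambda$. Then $\pm x_0\in G$.

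Let $\xi$ be a discrete random vector whose atoms form a dense subset of $P$ containing $0$. Let $\xi'$ be a discrete random vector whose atoms form a dense subset of $G$ containing $\pm x_0$. Then $\pi_{(1+\eps)\lambda,m}(\xi,\xi')=1$, and so $L_{\lambda,M}(\xi,\xi')=1$.

A convex set containing $\pm x_0$ contains $0$. Hence the differences $\P[\xi'\in Q]-\P[\xi\in Q_\lambda]$ are bounded away from $1$. Therefore there are polyhedra
\[
Q^{(k)}=\{x:\langle x,v_l^{(k)}\rangle\le b_l^{(k)},\ l\in[M]\}
\]
with $\P[\xi\in Q^{(k)}]\to1$ and $\P[\xi'\in Q^{(k)}_\lambda]\to0$. Each atom of $\xi$ eventually lies in $Q^{(k)}$, and each atom of $\xi'$ eventually lies outside $Q^{(k)}_\lambda$.

Pass to a subsequence with $v_l^{(k)}\to v_l$ and $b_l^{(k)}\to b_l\in[0,\infty]$, and discard the indices with $b_l=\infty$. The continuous function $\max_l(\langle x,v_l\rangle-b_l)$ is at most $0$ at the atoms of $\xi$ and at least $\lambda$ at the atoms of $\xi'$. By density, Lemma~\ref{necessary} applies. Thus $D$ has a $\theta$-net with at most $M$ elements, and Lemma~\ref{reduction} gives $N(m,\eps)\le M$.
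\end{proof}

\begin{proof}[Proof of Theorem~\ref{triangle}]
(a) Let $u$ be uniform on the unit circle in the plane of the first two coordinates. Put $\xi=0$, $\zeta=u/8$ and $\xi'=u/4$. Clearly $\pi_m(\xi,\zeta)\le1/8$. The polyhedron $\{x:x_1\le0,\ x_2\le0\}$ contains $\xi$, and with probability $1/4$ it is at distance $1/4$ from $\xi'$. Hence $\pi_m(\xi,\xi')\ge1/4$. It remains to show that $\pi_m(\zeta,\xi')<1/8$.

Let $0<\delta<1/16$, $\lambda=1/8-\delta$ and $P\in\mathcal P_m$. If $\zeta\in P$ and $\xi'\notin P^\lambda$, then $\zeta+\delta u\notin P$. So $\zeta$ is within $\delta$ of one of the at most $m$ lines in which the bounding hyperplanes of $P$ cut our plane. Likewise, if $\xi'\in P$ and $\zeta\notin P^\lambda$, then $\xi'$ is within $\delta$ of one of these lines. The probabilities of both events tend to zero as $\delta\to0$, uniformly in $P$. Thus $\pi_{\lambda,m}(\zeta,\xi')\le\lambda$ for small $\delta$.

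(b) By~\eqref{fib} and~\eqref{ubt}, for some even $k$ with $2\le k\le m-1$, the cyclic polytope $C\subset\R^k\subset\R^{m-1}$ with $m$ vertices has $J\ge\varphi^{m-1}/m$ facets.

Choose a point $x_F\in\relint F$ in each facet $F$ so that any $k+1$ of these points are affinely independent. This can be done one facet at a time: the earlier points lie outside the hyperplane of $F$, so no affine hull of at most $k$ of them contains $F$. Next choose $x_F'\in\R^k\setminus C$ so close to $x_F$ that no hyperplane of $\R^k$ meets more than $k$ of the segments $[x_F,x_F']$. After a dilation, $\dist(x_F',C)>1$ for all $F$.

For a uniformly chosen facet $F$, put $\zeta=x_F$ and $\xi'=x_F'$. A given half-space contains exactly one of these vectors with probability at most $k/J$. Hence
\[
\pi_m(\zeta,\xi')\le mk/J<m^3\varphi^{1-m}.
\]
The polytope $C$ is the orthogonal projection of a simplex $P\subset\R^{m-1}$ with $m$ facets. Contracting the directions orthogonal to $\R^k$, we may assume that $P$ lies within an arbitrarily small distance $\delta$ of $\R^k$. Let $\xi$ be a point of $P$ projecting onto $\zeta$. Then $\pi_m(\xi,\zeta)\le\delta$. Finally, $\xi\in P$ and $\dist(\xi',P)>1$, so $\pi_m(\xi,\xi')=1$.
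\end{proof}

\section{Proof of Propositions~\ref{caps} and~\ref{flag}}\label{props}

\begin{proof}[Proof of Proposition~\ref{caps}]
We project a Gaussian vector onto a cone and split the result over the faces, as in the theory of conic intrinsic volumes (see, for example,~\cite{ALMT}). We add a drift along $u$ and estimate an occupation time in two ways.

Let $g$ be a standard Gaussian vector in $\R^m$. For $t\ge0$, let $y(t)$ be the point of $D_S$ nearest to $tu+g$. With $s=1/\sin\theta$, put
\[
\Phi(y,t):=s^{-2}|y|^2-|y-tu|^2,\qquad\phi(t):=\Phi(y(t),t).
\]
Let $\ell$ be the Lebesgue measure of $\{t\ge0:0<\phi(t)\le1\}$.

For $I\subset S$, let $\Pi_I$ be the orthogonal projection onto $\lin D_I$, and let
\[
K_I:=\{z\perp D_I:\ \langle z,x\rangle\le0\text{ for all }x\in D_S\}.
\]
We have $y(t)\in\relint D_I$ exactly when $tu+g$ lies in the convex set $\relint D_I+K_I$. Thus the half-line $t\ge0$ splits into finitely many intervals, on each of which
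\[
y(t)=\Pi_I(tu+g),\qquad|y(t)-tu|^2=|\Pi_Ig|^2+t^2|u-\Pi_Iu|^2 .
\]
In particular, $\phi'(t)\le2s^{-2}|y(t)|$ except at finitely many points.

The nearest point map is $1$-Lipschitz and fixes $tu$. So $\phi$ is continuous, $|y(t)-tu|\le|g|$, and $\phi(t)\to\infty$ as $t\to\infty$. Also $\phi(0)\le0$. Whenever $\phi(t)\le1$, we have $|y(t)|\le s\sqrt{1+|g|^2}$, and hence $\phi'(t)\le2s^{-1}\sqrt{1+|g|^2}$. Since $\phi$ has to climb from $0$ to $1$, Jensen's inequality gives
\begin{equation}\label{time}
\E\ell\ge\E\frac s{2\sqrt{1+|g|^2}}\ge\frac s{2\sqrt{m+1}}.
\end{equation}

Now let $I\ne\varnothing$. For $y\in D_I$ and $z\in K_I$,
\[
|y+z-tu|^2=|y-tu|^2+|z|^2-2t\langle z,u\rangle\ge|y-tu|^2+|z|^2 .
\]
Integrating the density of $tu+g$ over $z\in K_I$, we see that the law of $y(t)$ on $\relint D_I$ has density at most $(2\pi)^{-|I|/2}e^{-|y-tu|^2/2}$.

Observe that
\[
\Phi(y,t)=2t\langle y,u\rangle-t^2-|y|^2\cos^2\theta .
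\]
If $t\ge0$ and $0<\Phi(y,t)\le1$, it follows that
\[
\langle y,u\rangle>|y|\cos\theta\quad\text{and}\quad e^{-|y-tu|^2/2}\le\sqrt e\,e^{-|y|^2/(2s^2)}.
\]
In particular, $y\ne0$. For fixed $y$, the function $\Phi(y,t)$ has the form $a-(t-t_0)^2$, so the set of such $t$ has measure at most $2$. By Fubini's theorem,
\begin{align*}
\E\ell&\le2\sqrt e\sum_{\varnothing\ne I\subset S}(2\pi)^{-|I|/2}\int_{D_I}\mathbf 1\{\langle y,u\rangle>|y|\cos\theta\}\,e^{-|y|^2/(2s^2)}\,dy\\
&\le2\sqrt e\sum_{\varnothing\ne I\subset S}s^{|I|}\sigma_I(B(u,\theta)).
\end{align*}
Compare this with~\eqref{time} and note that $4\sqrt{e(m+1)}\le10\sqrt m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{flag}]
We use rational functions with evenly spread poles. For $0\le r\le R$ and $n=2^r$, put
\[
Z_r:=\{\lfloor im/n\rfloor+\tfrac12:\ 1\le i<n\},\qquad\omega_r(z):=\prod_{z'\in Z_r}(z-z'),
\]
and let
\[
V_r:=\{f/\omega_r:\ f\text{ is a polynomial},\ \deg f\le2h+n-1\}.
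\]
The sets $Z_r$ increase with $r$, and hence so do the spaces $V_r$. Since $2h+n\le m$, part (a) follows.

Let $1\le r\le R$, so that $n\le m/8$. The poles $Z_r$ cut $[m]$ into $n$ \emph{blocks}, each with more than $m/n-1$ points. Call a set \emph{$r$-marginal} if it is a union of initial and final segments of blocks. Such a set is determined by $2n$ segment lengths whose sum is its size. Hence there are at most
\begin{equation}\label{marginal}
\binom{5n}{2n}\le32^n
\end{equation}
$r$-marginal sets of size at most $3n$. Let $T^{(r)}$ be the largest $r$-marginal subset of $T$, and define
\[
\mathcal T:=\{T\in\mathcal T_h:\ |T^{(r)}|<3\cdot2^r\text{ for all }1\le r\le R\}.
\]

\emph{The size of $\mathcal T$.} Let $T$ be uniform on $\mathcal T_h$. Fix $i\le h$ disjoint dominoes. Deleting them and closing the gaps shows that they all occur among the dominoes of $T$ with probability at most
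\[
\binom{m-h-i}{h-i}\Big/\binom{m-h}h\le\Big(\frac h{m-h}\Big)^i\le50^{-i}.
\]
For $i>h$ this probability is zero. Any set $A\subset[m]$ contains at least $|A|/2$ points of the same parity. If $A\subset T$, these points lie in distinct dominoes of $T$, with at most two options for each. Hence $\P[A\subset T]\le(2/50)^{|A|/2}=5^{-|A|}$.

If $|T^{(r)}|\ge3n$, then $T$ contains an $r$-marginal set of size exactly $3n$. By~\eqref{marginal},
\[
\P[T\notin\mathcal T]\le\sum_{n\ge1}(32/125)^n<\frac12 .
\]

\emph{Proof of \textup{(b)}.} A non-zero element of $V_0$ has at most $2h$ zeros, which settles the case $r=0$. For $r=R+1$ it is enough to note that $|\mathcal T|\le2^m\le256^{2^{R+1}}$.

Let $1\le r\le R$. Fix a non-zero non-negative $\alpha\in V_r$, with zero set $W\subset[m]$. Consider any $T\in\mathcal T$ with $T\subset W$. We can write
\[
\alpha=q_Tf/\omega_r,\qquad f\ne0,\quad\deg f\le n-1 .
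\]
On $[m]\setminus T$ we have $f/\omega_r\ge0$, and the zeros of $f$ in this set are the points of $W\setminus T$.

Call a block \emph{poor} if it has at most one point outside $T$. A poor block contains at least $m/n-2\ge3m/(4n)$ points of $T^{(r)}$. So the number $b$ of poor blocks is at most $4n^2/m$.

Consider two adjacent blocks, neither of which is poor. Let $z_1$ be the last point of the left block outside $T$, and let $z_2$ be the first point of the right block outside $T$. The polynomial $\omega_r$ has opposite signs at these points, so $f$ has a zero in $[z_1,z_2]$. These intervals are pairwise disjoint, and there are at least $n-1-2b$ of them. Therefore $f$ has at most $2b$ zeros outside their union.

Let $E$ consist of the first and the last point outside $T$ in each block that has such points. This set is determined by $T^{(r)}$. Inside the intervals $[z_1,z_2]$, every point of $[m]\setminus T$ belongs to $E$. Thus $Y:=W\setminus(T\cup E)$ has at most $2b\le8n^2/m$ elements. Since
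\[
T=W\setminus(E\cup Y),
\]
the set $T$ is determined by the pair $(T^{(r)},Y)$.

Put $x=n/m\le1/8$. The number of possible sets $Y$ is at most
\[
\sum_{i\le8nx}\binom mi\le x^{-8nx}(1+x)^m\le(8e)^n,
\]
because $x^{-8x}\le8$ on $(0,1/8]$. By~\eqref{marginal}, the number of possible sets $T$ is at most $(256e)^n\le e^{7n}$. This proves (b).
\end{proof}

\end{document}
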